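# Logarithmic coherence and coherence cost: A maximal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logarithmic coherence $C_{\log}=\log_2(1+C_{\ell_1})$ is an upper bound on distillable coherence. We show that no multiple of it bounds the coherence cost $C_f$ under incoherent operations, and that the failure is maximal to leading order. There is an absolute constant $c>0$ such that, for every sufficiently large $n$, some $n$-qubit state has $C_{\log}\le n^{1-c}$ and $C_f\ge n-n^{1-c}$. As a consequence, we determine all limiting values per qubit of the distillable coherence, the logarithmic coherence and the cost. In the other direction, $C_f\le 2C_{\log}$ for states proportional to a projector, and $C_f\le100\min\{C_{\ell_1},\sqrt{C_{\ell_1}}\}$ for all finite-dimensional states. The results carry over to the negativity and entanglement cost of maximally correlated states.

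## I. Introduction

A resource theory attaches two rates to a state: how much of the standard resource can be extracted from it, and how much must be spent to prepare it. For coherence under incoherent operations [2], Winter and Yang [3] found both. The distillable coherence is the relative entropy of coherence $C_r$, and the coherence cost is the coherence of formation $C_f$. The first requires the spectrum of the state, and the second an optimization over its decompositions. The $\ell_1$-norm of coherence, by contrast, can be read off from the matrix elements. These quantities are

$$
\begin{aligned}
C_{\ell_1}(\rho)&=\sum_{i\ne j}|\rho_{ij}|,\qquad C_{\log}(\rho)=\log[1+C_{\ell_1}(\rho)],\\
C_r(\rho)&=S(\operatorname{diag}\rho)-S(\rho),\\
C_f(\rho)&=\min\Big\{\sum_a p_aH(\psi_a)\ \Big|\ \rho=\sum_a p_a|\psi_a\rangle\langle\psi_a|\Big\}.
\end{aligned}\tag{1}
$$

Here $H(\psi)$ is the Shannon entropy of $(|\psi_i|^2)_i$, logarithms are binary, and all dimensions are finite. The quantities $C_r$, $C_f$ and $C_{\log}$ are additive under tensor products [1,3], and $C_r\le C_f\le n$ on $n$ qubits.

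Rana, Parashar, Winter and Lewenstein [1, Theorem 7] gave $C_{\ell_1}$ an operational meaning by proving

$$
C_r(\rho)\le C_{\log}(\rho).\tag{2}
$$

A natural way to strengthen this is to put $C_f$ on the left. Their Appendix H points in that direction by comparing $C_{\ell_1}$ with its convex roof $C_1$. Applying (2) to pure states and using concavity gives $C_f\le\log(1+C_1)$. Hence $C_f\le C_{\log}$ whenever $C_1=C_{\ell_1}$, which includes all qubit states.

Some loss is known to be unavoidable in higher dimensions. For flower states [4], recently analyzed in detail by Sen and Lami [5], the cost exceeds $C_{\log}$, though by less than one bit. The locking constructions of Refs. [6,7], read as statements about coherence, give ratios $C_f/C_{\log}$ approaching two. We know of no larger ratio in the literature. Bandeira, Mixon and Steinerberger [8] showed that $(1+C_1)/(1+C_{\ell_1})$ can be of order $\sqrt d$ in dimension $d$. That result gives no lower bound on the cost, since the convex roof bounds $C_f$ only from above.

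In this work we find how far (2) extends to the cost, to leading order in the number of qubits. We begin with states having a flat spectrum, for which the factor two is the correct answer. We then turn to arbitrary states, where the cost can be almost maximal while $C_{\log}$ is negligible per qubit. We also prove that $C_{\ell_1}$ nevertheless bounds the cost independently of the dimension.

## II. Pure and flat states

Call a state *flat* if it is proportional to a projector. Pure states are flat, and so are the flower and locking states mentioned above.

**Proposition 1.** *Every flat state satisfies*

$$
C_r(\rho)+C_f(\rho)\le2C_{\log}(\rho).\tag{3}
$$

*Proof.* Let $\rho=P/r$, where $P$ is a projector of rank $r$. We decompose $\rho$ into the unnormalized vectors $P|j\rangle/\sqrt r$, which corresponds to the square-root measurement [9]. With the probability distribution $\mu(i,j)=|P_{ij}|^2/r$,

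$$
C_f(\rho)\le\sum_{i,j}\mu(i,j)\log\frac{P_{jj}}{|P_{ij}|^2},
\qquad
C_r(\rho)=\sum_{i,j}\mu(i,j)\log\frac1{P_{jj}}.
$$

Adding these and using concavity of the logarithm,

$$
C_r+C_f\le2\sum_{i,j}\mu(i,j)\log\frac1{|P_{ij}|}\le2\log\sum_{i,j}\frac{|P_{ij}|}{r}=2C_{\log}.\qquad\square
$$

For pure states, (3) reduces to (2). A simple mixed example is the coherence version of the flower state,

$$
\rho=\frac1{2k}\begin{pmatrix}\mathbb 1&F\\F^\dagger&\mathbb 1\end{pmatrix},\tag{4}
$$

where $F$ is the $k\times k$ Fourier matrix. It has $C_r=1$ and $C_{\ell_1}=\sqrt k$. By the Maassen–Uffink relation [10], every unit vector in its support has entropy at least $1+\frac12\log k$. The normalized columns attain this value, so $C_f=1+\frac12\log k$. For $k=2$, even $C_f\le C_{\ell_1}$ fails.

Proposition 1 suggests that $C_f\le2C_{\log}$ might hold in general. We will see that it does not, whatever constant replaces two.

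## III. Arbitrary states

It is not obvious that $C_{\ell_1}$ bounds the cost at all when the dimension is unrestricted. The convex roof cannot supply such a bound. Indeed, a direct sum of the example of Ref. [8] with an incoherent state, suitably weighted, has $C_{\ell_1}\le1$ and arbitrarily large $C_1$. A bound exists nonetheless.

**Theorem 2.** *Every state, in any finite dimension, satisfies*

$$
C_f(\rho)\le100\min\Big\{C_{\ell_1}(\rho),\sqrt{C_{\ell_1}(\rho)}\Big\}.\tag{5}
$$

The proof compares a square-root decomposition of $\rho$ with a random walk driven by the numbers $|\rho_{ij}|$, and is given in Appendix A. Linear behavior at small $C_{\ell_1}$ is optimal, because $C_r=C_{\ell_1}=b$ can occur for every $0<b<1$ [1, Proposition 8].

For large $C_{\ell_1}$, the right side of (5) is exponentially larger than $C_{\log}$. Our main result shows that it cannot be replaced by any multiple of $C_{\log}$.

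**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large $n$, there is an $n$-qubit state $\rho_n$ with*

$$
C_{\log}(\rho_n)\le n^{1-c},\qquad C_f(\rho_n)\ge n-n^{1-c}.\tag{6}
$$

The proof occupies Appendices B and C, and has three steps.

1. We construct a $\pm1$-valued function $G$ whose Fourier weight lies almost entirely on very small coefficients. It also satisfies $|G-h|\le s$ for polynomials $h,s$ of low degree, where $s$ has a tiny mean. Thus $G$ defines a unitary that spreads basis vectors widely, yet is close in normalized trace norm to a sparse matrix.

2. We multiply copies of this unitary, acting along subspaces chosen by a lossless condenser. The products define a subspace in which every vector is spread over almost all of the $n$ qubits. This forces a nearly maximal cost on every state close to that subspace.

3. In the projector onto this subspace, we replace each $G$ by $h$. This makes the $\ell_1$-norm small but may destroy positivity. Adding terms built from $s$ to the diagonal blocks restores positivity, at a negligible price in trace.

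Pairs such as $(h,s)$ are the sandwiching polynomials of pseudorandomness [11]. Alternating spreading unitaries with extractors is an idea of Indyk [12], developed for uncertainty relations by Fawzi, Hayden and Sen [7]. Here the unitaries must also commute and have sparse approximations, so that step 3 is possible.

The proof also yields a flat state at trace distance $o(1)$ from $\rho_n$, with $C_f=n-o(n)$ and $C_{\log}=n/2+o(n)$. Thus the factor two in Proposition 1 is sharp, and the proposition is not stable under small perturbations.

## IV. Logarithmic coherence: the attainable rates

Theorem 3 supplies the extreme example needed to describe all leading-order relations among the three additive quantities.

**Corollary 4.** *Let $r,l,f\in[0,1]$. There is a sequence of $n$-qubit states along which*

$$
\tfrac1n(C_r,C_{\log},C_f)\longrightarrow(r,l,f)
$$

*if and only if $r\le l$ and $r\le f$.*

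*Proof.* Necessity follows from (2) and $C_r\le C_f$. For sufficiency, let $\Psi_m$ be the maximally coherent state of $m$ qubits. On $n-1$ qubits take

$$
\omega=\Psi_{\lfloor r(n-1)\rfloor}\otimes\rho_{\lfloor(f-r)(n-1)\rfloor}\otimes|0\cdots0\rangle\langle0\cdots0|,
$$

omitting the middle factor if $f=r$. By additivity, (2) and (6), its three rates tend to $(r,r,f)$.

Now use the remaining qubit to form $(1-p)\omega\oplus p\Psi_{n-1}$, with $p=2^{-(1-l)n}/n$. Each of $C_r$, $C_f$ and $C_{\ell_1}$ is affine on such direct sums, by convexity and strong monotonicity [2,3]. The first two therefore change by at most $pn\le1$. Meanwhile $1+C_{\ell_1}$ becomes $2^{rn+o(n)}+2^{ln+o(n)}=2^{ln+o(n)}$. $\square$

So (2) is the only leading-order constraint that $C_{\log}$ places on the two operational rates.

When the dimension is unrestricted, the relevant quantity is

$$
\Phi(b)=\sup\{C_f(\rho)\mid C_{\ell_1}(\rho)\le b\}.
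$$

With $C_r$ in place of $C_f$, this supremum is $\log b+o(1)$ for large $b$, by (2) and the maximally coherent states.

**Corollary 5.** *With $c$ as in Theorem 3, all sufficiently large $b$ satisfy*

$$
(\log b)^{1+c}\le\Phi(b)\le100\sqrt b.\tag{7}
$$

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with $n=\lfloor(\log b)^{1/(1-c)}\rfloor$, and use $1/(1-c)>1+c$. $\square$

## V. Relevance

The interpretation of $C_{\log}$ in Ref. [1] rests on its analogy with logarithmic negativity. For the maximally correlated state $\sum_{ij}\rho_{ij}|ii\rangle\langle jj|$, the logarithmic negativity equals $C_{\log}(\rho)$. It is also the exact asymptotic entanglement cost under PPT operations [13, Theorem 5]. The entanglement cost under local operations and classical communication (LOCC) equals $C_f(\rho)$ [3].

Theorem 3 therefore gives, for large $n$, maximally correlated states of local dimension $2^n$ that cost at least $n-n^{1-c}$ ebits under LOCC and at most $n^{1-c}$ under PPT operations. This happens within a class where every PPT state is separable. Theorem 2 shows that, within the same class, bounded negativity implies bounded LOCC cost in all dimensions.

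The results also concern which-path information. Write $\rho_{ij}=\sqrt{p_ip_j}\langle\eta_j|\eta_i\rangle$, where $|\eta_i\rangle$ is the detector state for path $i$. Rank-one measurements of the detector correspond to pure-state decompositions of $\rho$ [14]. The accessible information about the path is thus $H(p)-C_f$, while the Holevo information is $H(p)-C_r$. For $\rho_n$, the weighted sum of all pairwise overlaps is at most $2^{n^{1-c}}$, and the Holevo information is at least $n-2n^{1-c}$. Yet no measurement yields more than $n^{1-c}$ bits about the path.

## VI. Discussion and conclusion

We have shown that the logarithmic coherence bound on distillation does not extend to formation, even with an arbitrary constant factor and a correction of $o(n)$. Corollary 4 settles the comparison at leading order per qubit. The $\ell_1$-norm still controls the cost in every dimension, but necessarily at a superlogarithmic rate.

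We have not determined that rate. The two sides of (7) are far apart, and we do not know whether $\Phi(b)$ is bounded by a power of $\log b$. The exponent $c$ produced by our proof is extremely small, and we have made no attempt to optimize it. Nor have we optimized the constant in (5), which by the example (4) must be at least $3/(2\sqrt2)$.

## Appendix A: Proof of Theorem 2

Put $L=1+C_{\ell_1}(\rho)$ and $w_i=\sum_j|\rho_{ij}|$, so that $\sum_iw_i=L$. After discarding zero rows and columns, we may assume all $w_i>0$. Let

$$
W=\operatorname{diag}(w_i),\qquad K=W^{-1/2}\rho W^{-1/2}.
$$

The matrix $W-\rho$ is diagonally dominant with nonnegative diagonal, so $0\le K\le\mathbb 1$.

The unnormalized vectors $W^{1/2}\sqrt K|j\rangle$ form a decomposition of $\rho$. Their squared amplitudes give the probability distribution $\mu(i,j)=w_i|(\sqrt K)_{ij}|^2$. Define the stochastic matrices

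$$
M_{ij}=\frac{|\rho_{ij}|}{w_i},\qquad Q=\sum_{m\ge0}2^{-m-1}M^m.
$$

Gibbs' inequality, applied to the $j$th vector and the $j$th row of $Q$, gives

$$
C_f(\rho)\le\sum_{i,j}\mu(i,j)\log\frac1{Q_{ji}}.\tag{A1}
$$

We bound the tail of $\log(1/Q_{ji})$ by polynomial approximation, as in standard decay estimates for functions of sparse matrices [15]. The matrix $(|K_{ij}|)$ is symmetric and equals $W^{1/2}MW^{-1/2}$. Therefore

$$
|(K^m)_{ij}|\le\sqrt{(M^m)_{ij}(M^m)_{ji}}\le2^{m+1}\sqrt{Q_{ij}Q_{ji}}.\tag{A2}
$$

The Fourier series of $|\cos\theta|$ gives the Chebyshev expansion

$$
\sqrt x=\frac2\pi+\frac4\pi\sum_{t\ge1}\frac{(-1)^{t+1}}{4t^2-1}T_t(2x-1),\qquad 0\le x\le1.
$$

Its coefficients have absolute sum $4/\pi$. Its truncation $p_r$ at degree $r\ge1$ has uniform error at most $2/[\pi(2r+1)]$.

Write $T_t(2x-1)=\sum_mb_mx^m$. All roots are positive, so the $b_m$ alternate in sign and $\sum_m|b_m|2^m=T_t(5)\le10^t$. By (A2),

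$$
|p_r(K)_{ij}|\le\frac8\pi\,10^r\sqrt{Q_{ij}Q_{ji}}.
$$

Let $E_r=\{(i,j)\mid Q_{ji}\le2^{-12r}\}$. Apply the triangle inequality for the seminorm $\big(\sum_{E_r}w_i|X_{ij}|^2\big)^{1/2}$ to $\sqrt K=(\sqrt K-p_r(K))+p_r(K)$. Since $\sum_{i,j}w_iQ_{ij}=L$,

$$
\sqrt{\mu(E_r)}\le\sqrt L\left[\frac2{\pi(2r+1)}+\frac8\pi\Big(\frac5{32}\Big)^r\right]\le\frac{\sqrt L}{r}.
$$

Inserting this tail bound in (A1),

$$
C_f(\rho)\le12\Big[1+\sum_{r\ge1}\min\{1,L/r^2\}\Big]\le12(1+2\sqrt L)\le36\sqrt L.\tag{A3}
$$

Let $b=C_{\ell_1}(\rho)$. If $b\ge1$, then (A3) gives $C_f\le36\sqrt{2b}$. If $0<b<1$, apply (A3) to $\rho^{\otimes t}$ with $t=\lceil1/b\rceil$. Since $tb\le2$, additivity gives

$$
C_f(\rho)\le\frac{36(1+b)^{t/2}}{t}\le36e\,b<100b.
$$

The case $b=0$ is trivial. $\square$

## Appendix B: A Boolean function with sparse approximations

We use the standard notation for real functions on $\{\pm1\}^m$ [16]. Expectations are uniform, and $\hat g(W)$ is the coefficient of the monomial $x^W=\prod_{j\in W}x_j$. We write $\|\hat g\|_1=\sum_W|\hat g(W)|$, which is submultiplicative.

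A *Boolean* function takes the values $\pm1$, and it is *balanced* if its mean is zero. Its total influence $I(g)=\sum_W|W|\hat g(W)^2$ is the mean of $|W|$ under the distribution $\hat g(W)^2$.

By $g\circ U$ we mean $g$ applied to copies of $U$ on disjoint sets of variables. If $U$ is Boolean and balanced, then $\mathbb E(g\circ U)=\mathbb Eg$. For Boolean $g$ we then also have $I(g\circ U)=I(g)I(U)$.

**Proposition 6.** *There is an absolute integer $B\ge15$ with the following property. For $k\ge1$, put*

$$
\kappa=3B^{2k},\qquad\lambda=0.99^k\kappa/3,\qquad\Delta=2(2/3)^k\kappa.
$$

*Then there are a Boolean function $G$ and polynomials $h,s$ of degree at most $\Delta$, all in $\kappa$ variables, such that*

$$
|G-h|\le s,\qquad\mathbb Es\le2^{-B^k},\tag{B1}
$$

$$
\sum_{W:\ \hat G(W)^2>2^{-\lambda}}\hat G(W)^2\le\exp[-(0.98B)^k/2].\tag{B2}
$$

The proof amplifies a constant gap by repeated composition, a standard method for Boolean functions [17]. To control the errors, define

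$$
\varepsilon_r(g)=\min\{\mathbb Es\mid\ |g-h|\le s,\ \deg h\le r,\ \deg s\le r\}.
$$

This is a seminorm in $g$ and is nonincreasing in $r$. Moreover,

$$
|g|\le w\quad\Longrightarrow\quad\varepsilon_r(g)\le\mathbb Ew+2\varepsilon_r(w).\tag{B3}
$$

Indeed, if $(h,s)$ is optimal for $w$, then $|g|\le h+s$ and $\mathbb E(h+s)\le\mathbb Ew+2\mathbb Es$.

Fix $\eta=2^{-46}$, so that $2\eta=8^{-15}$. Call a Boolean function $U$ *$m$-tame* if $\varepsilon_{im}(U)\le\eta^i$ for every integer $i\ge1$.

### 1. A constant gap

**Lemma 7.** *For some $N_0$, there is a balanced Boolean function $V$ of $N_0$ variables with $I(V)\ge0.99N_0$ and $\varepsilon_{3N_0/5}(V)\le\eta/2$.*

*Proof.* Fix an integer $u\ge3$ such that $\alpha=1-2/u$ satisfies $\frac2\pi\arcsin\alpha>0.98$. Fix an integer $M$ with $\alpha^M\le1/5$. Let $D>M$ be a large odd integer.

Take $N_0=u^D$ variables $z_\omega$, indexed by $\omega\in\{1,\dots,u\}^D$, and set

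$$
x_j=\prod_{\omega:\ \omega_j\ne1}z_\omega,\qquad j=1,\dots,D.
$$

The variable $z_\omega$ occurs in $x^W$ exactly when an odd number of $j\in W$ have $\omega_j\ne1$. Hence $x^W$ is a monomial in $z$ of degree

$$
\frac{1-(-\alpha)^{|W|}}2\,N_0.\tag{B4}
$$

This degree is positive for $W\ne\emptyset$. Consequently $x$ is uniformly distributed, and distinct sets $W$ give distinct monomials.

Let $V=\mathrm{Maj}_D(x)$, the majority of the $x_j$. Majority is an odd function, so $V$ is balanced, and

$$
\frac{I(V)}{N_0}=\frac12+\frac12\sum_W\widehat{\mathrm{Maj}}_D(W)^2\alpha^{|W|}.
$$

As $D\to\infty$, the last sum tends to $\frac2\pi\arcsin\alpha$ [16, Theorem 2.45]. Thus $I(V)\ge0.99N_0$ for large $D$.

By (B4), $x^W$ has degree at most $3N_0/5$ whenever $|W|$ is even or $|W|>M$. We remove the other monomials by the classical device of interpolating between Riesz products.

Let $a_i$ be the common coefficient of $\mathrm{Maj}_D$ on sets of size $i$. Then $a_0=0$, and Parseval's identity gives $|a_i|\le D^{-1/2}$ for $1\le i\le M$. Solve the Vandermonde system

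$$
\sum_{l=0}^Mb_l(l/M)^i=a_i,\qquad i=0,\dots,M,
$$

with $0^0=1$. Its solution has $\sum_l|b_l|\le C_MD^{-1/2}$, where $C_M$ does not depend on $D$. Put

$$
e(x)=\sum_{l=0}^Mb_l\prod_{j=1}^D\Big(1+\frac lMx_j\Big).
$$

Each product is nonnegative with mean one, so $\mathbb E|e|\le C_MD^{-1/2}$.

Now $h=\mathrm{Maj}_D-e$ contains only monomials with $|W|>M$. The function $s(x)=|e(x)|+|e(-x)|$ is even, so it contains only monomials with $|W|$ even. Both therefore have degree at most $3N_0/5$ in $z$. Finally, $|V-h|\le s$, and $\mathbb Es\le2C_MD^{-1/2}\le\eta/2$ for large $D$. $\square$

### 2. Composition

**Lemma 8.** *Let $U$ be $m$-tame, and let $p$ have degree at most an integer $t$. Then, for every integer $j\ge0$,*

$$
\varepsilon_{(t+j)m}(p\circ U)\le\|\hat p\|_1\,4^t(2\eta)^{j+1}.\tag{B5}
$$

*Proof.* By the seminorm property and monotonicity in the degree, it suffices to bound

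$$
e(t,j)=\varepsilon_{(t+j)m}(U_1\cdots U_t),
$$

where the $U_a$ are copies of $U$ on disjoint variables. Clearly $e(0,j)=0$.

For $t\ge1$, let $(h_i,s_i)$ be optimal for $U_1$ at degree $im$. Put $g_0=h_1$ and $w_0=1+s_1$. For $i\ge1$, put $g_i=h_{i+1}-h_i$ and $w_i=s_i+s_{i+1}$. Then $|g_i|\le w_i$, both have degree at most $(i+1)m$, and $\mathbb Ew_i\le2\eta^i$. With $R=U_2\cdots U_t$,

$$
U_1R=(U_1-h_{j+1})R+\sum_{i=0}^jg_iR.
$$

The first term is bounded in modulus by $s_{j+1}$. If $(h,s)$ is optimal for $R$ at degree $(t-1+j-i)m$, then $|g_iR-g_ih|\le w_is$. Both $g_ih$ and $w_is$ have degree at most $(t+j)m$, and $\mathbb E(w_is)=\mathbb Ew_i\,\mathbb Es$ because the variables are disjoint. Hence

$$
e(t,j)\le\eta^{j+1}+\sum_{i=0}^j2\eta^ie(t-1,j-i).
$$

Induction on $t$ gives $e(t,j)\le\frac13(4^t-1)(2\eta)^{j+1}$. $\square$

**Lemma 9.** *There is an absolute integer $B\ge15$ such that, for every $k\ge0$, some balanced Boolean function $U^{(k)}$ of $B^k$ variables is $(2B/3)^k$-tame and has $I(U^{(k)})\ge(0.99B)^k$.*

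*Proof.* Take $V$ from Lemma 7, with its approximating pair $(h,s)$. Let $A\ge1$ bound $\|\hat V\|_1$, $\|\hat h\|_1$ and $\|\hat s\|_1$.

Replace each variable by a product of $t$ new variables, and keep the names $V,h,s$. This leaves the three norms and the means unchanged. There are now $B=N_0t$ variables, $I(V)\ge0.99B$, and $h,s$ have degree at most $3B/5$. Choose $t$ to be a multiple of $15$, large enough that $3A2^{-B}\le\eta/2$.

Let $U^{(0)}(x)=x$, which is $1$-tame, and set $U^{(k+1)}=V\circ U^{(k)}$. Balance and the influence bound follow by composition. It remains to show that if $U$ is balanced and $m$-tame, then $V\circ U$ is $m'$-tame with $m'=2Bm/3$.

Since $2B/3=3B/5+B/15$, Eqs. (B3) and (B5) give

$$
\begin{aligned}
\varepsilon_{m'}(V\circ U)&\le\varepsilon_{m'}(h\circ U)+\mathbb Es+2\varepsilon_{m'}(s\circ U)\\
&\le\eta/2+3A\,4^B(2\eta)^{B/15}=\eta/2+3A2^{-B}\le\eta.
\end{aligned}
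$$

For $i\ge2$, write $im'=(B+j)m$ with the integer $j=(2i/3-1)B\ge iB/6$. Applying (B5) to $V$ itself,

$$
\varepsilon_{im'}(V\circ U)\le A\,4^B(2\eta)^{iB/6}\le A2^{-iB}\le\eta^i.\qquad\square
$$

### 3. Proof of Proposition 6

Let $r=B^k$, and let $G_0$ be the product of $r$ copies of $U^{(k)}$ on disjoint variables. Put $G=G_0\circ\mathrm{Maj}_3$, a function of $\kappa$ variables.

By (B5) with $t=j=r$, the function $G_0$ has an approximating pair of degree at most $2r(2B/3)^k$ and error at most $4^r(2\eta)^{r+1}\le2^{-r}$. Composing with $\mathrm{Maj}_3$ preserves the error and at most triples the degree. This proves (B1).

Under the distribution $\hat G_0(W)^2$, the size $|W|$ is a sum of $r$ independent variables in $[0,B^k]$. Each has mean at least $(0.99B)^k$. Hoeffding's inequality gives

$$
\Pr[\,|W|\le\lambda/2\,]\le\exp(-r\,0.99^{2k}/2)\le\exp[-(0.98B)^k/2].
$$

Since $\mathrm{Maj}_3=(x_1+x_2+x_3-x_1x_2x_3)/2$, each monomial $W$ of $G_0$ splits into $4^{|W|}$ monomials of $G$. Each of these has squared coefficient $4^{-|W|}\hat G_0(W)^2$, and different sets $W$ give different monomials. A squared coefficient larger than $2^{-\lambda}$ can therefore arise only from $|W|\le\lambda/2$. This proves (B2). $\square$

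## Appendix C: Proof of Theorem 3

We now identify the Boolean cube with a vector space over $\mathbb F_2$, so that monomials become the characters $(-1)^{a\cdot x}$. For a real function $g$ on $\mathbb F_2^N$, define the $N$-qubit operator $\mathcal M[g]$ by

$$
\langle u|\mathcal M[g]|v\rangle=\hat g(u+v).
$$

It is diagonal in the Hadamard basis, with eigenvalues $g(x)$. Thus $\mathcal M[gg']=\mathcal M[g]\mathcal M[g']$, and $\mathcal M[g]$ is unitary when $g$ is Boolean. Its trace is $2^N\mathbb Eg$, and the moduli of its entries sum to $2^N\|\hat g\|_1$.

### 1. Parameters

Let $N$ be large, and let $k$ be the largest integer with $3(1.1B^2)^k\le N$. Take $\kappa,\lambda,\Delta,G,h,s$ from Proposition 6, and put

$$
\begin{gathered}
J=\lceil N/\lambda\rceil,\qquad\sigma=\lceil1.1^k\rceil,\qquad\tau=\lceil12\log N\rceil,\\
q=2^\sigma,\qquad T=q^J,\qquad\ell=\lfloor(N-\kappa)/\sigma\rfloor,\qquad\Lambda=\ell(\sigma-\tau).
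\end{gathered}
$$

Implied constants below may depend on the absolute constant $B$. We have $k=\Theta(\log N)$ and $N/\kappa=\Theta(1.1^k)$. It follows that

$$
\begin{gathered}
J=O((10/9)^k),\qquad\log T=O(1.23^k),\qquad J\Delta=O(0.68^kN),\\
N-\Lambda\le\kappa+\sigma+N\tau/\sigma=O(k\,1.1^{-k}N).
\end{gathered}\tag{C1}
$$

For large $N$ we may thus assume that $\sigma>\tau$, $\lambda\ge2$ and $J\le N$. We may also assume that the right side of (B2) is at most $N^{-10}$, and that

$$
4JT\,2^{-B^k}\le N^{-8}.\tag{C2}
$$

### 2. The condenser

We use the following theorem of Guruswami, Umans and Vadhan [18, Theorem 3.3]. Let $E$ be an irreducible polynomial of degree $N$ over $\mathbb F_q$, and let $\nu\ge2$ and $\ell\ge1$ be integers. For $y\in\mathbb F_q$ and a polynomial $f$ of degree less than $N$, define

$$
\Gamma_y(f)=\Big((f^{\nu^i}\bmod E)(y)\Big)_{i=0}^{\ell-1}\in\mathbb F_q^\ell.
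$$

Then every set $S$ of at most $\nu^\ell$ such polynomials satisfies

$$
\sum_{y\in\mathbb F_q}|\Gamma_y(S)|\ge[q-(N-1)(\nu-1)\ell]\,|S|.
$$

Take $\nu=2^{\sigma-\tau}$, and restrict to polynomials with coefficients in $\mathbb F_2$, which we identify with $\mathbb F_2^N$. Since $\nu$ is a power of two, each $\Gamma_y$ is $\mathbb F_2$-linear, as observed by Cheraghchi [19]. Also $N\nu\ell/q\le N^22^{-\tau}\le N^{-10}$. Hence, for uniform $y$,

$$
\mathbb E_y|\Gamma_y(S)|\ge(1-N^{-10})|S|\qquad\text{whenever }|S|\le2^\Lambda.\tag{C3}
$$

The kernel of $\Gamma_y$ has dimension at least $N-\ell\sigma\ge\kappa$. Fix an injective linear map $A_y:\mathbb F_2^\kappa\to\mathbb F_2^N$ with image in this kernel.

For $1\le j\le J$ and $y\in\mathbb F_q$, let $w_{j,y}\in\mathbb F_2^\kappa$ be shifts, to be chosen in step 4. For any function $g$ on $\mathbb F_2^\kappa$, put

$$
g_{j,y}(x)=g(A_y^{\mathsf T}x+w_{j,y}).
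$$

The Fourier coefficient of $g_{j,y}$ at $A_ya$ is $\pm\hat g(a)$, and all its other coefficients vanish.

### 3. A subspace of widely spread vectors

This step holds for every choice of the shifts.

**Lemma 10.** *Fix $j$, and let $\|\phi\|_2\le1$ and $\|\phi\|_\infty\le\beta$. There are vectors $\phi_y$ with $\|\phi_y\|_2\le1$ such that*

$$
\|\phi_y\|_\infty\le2^{-\lambda/2}\beta+2^{(\kappa-\Lambda)/2},
\qquad
\Big(\mathbb E_y\|\mathcal M[G_{j,y}]\phi-\phi_y\|_2^2\Big)^{1/2}\le2N^{-5}.
$$

*Proof.* List the labels $u$ with $|\langle u|\phi\rangle|^2>2^{-\Lambda}$ in order of decreasing $|\langle u|\phi\rangle|$. There are at most $2^\Lambda$ of them. Call a listed label *bad* for $y$ if an earlier one has the same image under $\Gamma_y$, and *good* otherwise. Split

$$
\phi=\phi^{\rm good}+\phi^{\rm bad}+\phi^{\rm low},
$$

where the last part is supported on the unlisted labels.

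By (C3), the expected number of bad labels among the first $i$ is at most $N^{-10}i$, for every $i$. The weights $|\langle u|\phi\rangle|^2$ decrease along the list, so summation by parts gives $\mathbb E_y\|\phi^{\rm bad}\|_2^2\le N^{-10}$.

Write $\mathcal M=\mathcal M[G_{j,y}]=\mathcal M^{\rm small}+\mathcal M^{\rm large}$, where $\mathcal M^{\rm large}$ retains the entries whose square exceeds $2^{-\lambda}$. Column $u$ of $\mathcal M$ is supported on $u+\operatorname{im}A_y$. These cosets are disjoint for distinct good labels. Hence, using (B2),

$$
\|\mathcal M^{\rm small}\phi^{\rm good}\|_\infty\le2^{-\lambda/2}\beta,
\qquad
\|\mathcal M^{\rm large}\phi^{\rm good}\|_2\le N^{-5}.
$$

Since $\|\hat G\|_1\le2^{\kappa/2}$, we also have $\|\mathcal M\phi^{\rm low}\|_\infty\le2^{(\kappa-\Lambda)/2}$.

Thus $\mathcal M\phi$ lies within Euclidean distance $\|\phi^{\rm bad}\|_2+N^{-5}$ of the $\ell_\infty$ ball in the statement. Let $\phi_y$ be the nearest point of that ball. It is obtained by truncating the moduli of the coordinates of $\mathcal M\phi$, so $\|\phi_y\|_2\le1$. Taking the root mean square over $y$ finishes the proof. $\square$

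For $\mathbf y=(y_1,\dots,y_J)\in\mathbb F_q^J$, put $v_{\mathbf y}=\prod_{j=1}^JG_{j,y_j}$. Define an isometry $\mathcal V$ into $N+\log T$ qubits, and its range projector $P$, by

$$
\mathcal V\psi=\frac1{\sqrt T}\sum_{\mathbf y}|\mathbf y\rangle\otimes\mathcal M[v_{\mathbf y}]\psi,
\qquad
P=\frac1T\sum_{\mathbf y,\mathbf y'}|\mathbf y\rangle\langle\mathbf y'|\otimes\mathcal M[v_{\mathbf y}v_{\mathbf y'}].
$$

Start from any unit vector $\psi$, with $\beta=1$, and apply Lemma 10 successively for $j=1,\dots,J$. Since $J\lambda\ge N$ and $2^{-\lambda/2}\le1/2$, the resulting vectors $\phi_{\mathbf y}$ satisfy

$$
\|\phi_{\mathbf y}\|_\infty\le2^{-N/2}+2\cdot2^{(\kappa-\Lambda)/2}\le3\cdot2^{(\kappa-\Lambda)/2}.
$$

Unitarity and Minkowski's inequality give

$$
\Big(\mathbb E_{\mathbf y}\|\mathcal M[v_{\mathbf y}]\psi-\phi_{\mathbf y}\|_2^2\Big)^{1/2}\le2JN^{-5}\le2N^{-4}.
$$

So $\mathcal V\psi$ is within distance $2N^{-4}$ of a vector whose coordinates have squared modulus at most $9\cdot2^{\kappa-\Lambda}/T$. Put $R=\lfloor T2^{\Lambda-\kappa}N^{-8}\rfloor$. For the projector $\Pi$ onto any $R$ reference basis vectors, we obtain

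$$
\|\Pi P\|\le2N^{-4}+3N^{-4}=5N^{-4}.
$$

Now let $\chi$ be any unit vector, and let $\Pi$ select its $R$ largest coordinates. Every other coordinate has squared modulus at most $1/R$, so $H(\chi)\ge(1-\|\Pi\chi\|^2)\log R$. Moreover,

$$
\|\Pi\chi\|^2\le2\|\Pi P\|^2+2\langle\chi|\mathbb 1-P|\chi\rangle.
$$

Averaging over a decomposition shows that every state $\rho$ satisfies

$$
C_f(\rho)\ge\big(1-50N^{-8}-2\operatorname{Tr}[\rho(\mathbb 1-P)]\big)\log R.\tag{C4}
$$

### 4. A nearby state with small $\ell_1$-norm

For $\mathbf y\ne\mathbf y'$, let $\mathcal I$ be the set of pairs $(j,y_j)$ and $(j,y'_j)$ over all $j$ with $y_j\ne y'_j$. These are at most $2J$ distinct pairs. Since $G^2=1$, we have $v_{\mathbf y}v_{\mathbf y'}=\prod_{(j,y)\in\mathcal I}G_{j,y}$. Define

$$
h_{\mathbf y\mathbf y'}=\prod_{(j,y)\in\mathcal I}h_{j,y},
\qquad
s_{\mathbf y\mathbf y'}=\prod_{(j,y)\in\mathcal I}(1+s_{j,y})-1.
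$$

Both are symmetric in $\mathbf y,\mathbf y'$. Writing $h=G+(h-G)$ in each factor and using (B1) gives

$$
|h_{\mathbf y\mathbf y'}-v_{\mathbf y}v_{\mathbf y'}|\le s_{\mathbf y\mathbf y'}.\tag{C5}
$$

Choose the shifts independently and uniformly. For fixed $x$, the values $s_{j,y}(x)$ are then independent, each with mean $\mathbb Es$. The expectation of $s_{\mathbf y\mathbf y'}(x)$ over the shifts is therefore at most

$$
(1+2^{-B^k})^{2J}-1\le4J2^{-B^k}.
$$

By (C2), we can fix the shifts so that

$$
\zeta:=\frac1T\sum_{\mathbf y\ne\mathbf y'}\mathbb E_x\,s_{\mathbf y\mathbf y'}(x)\le N^{-8}.
$$

Define a real symmetric $T\times T$ matrix $Y(x)$ by

$$
Y_{\mathbf y\mathbf y'}=h_{\mathbf y\mathbf y'}\quad(\mathbf y\ne\mathbf y'),
\qquad
Y_{\mathbf y\mathbf y}=1+\sum_{\mathbf y'\ne\mathbf y}s_{\mathbf y\mathbf y'}.
$$

By (C5), the matrix with entries $Y_{\mathbf y\mathbf y'}(x)-v_{\mathbf y}(x)v_{\mathbf y'}(x)$ is diagonally dominant with nonnegative diagonal. It is thus positive semidefinite for every $x$. Passing to the Hadamard basis on the last $N$ qubits, we conclude that

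$$
X:=\frac1{T2^N}\sum_{\mathbf y,\mathbf y'}|\mathbf y\rangle\langle\mathbf y'|\otimes\mathcal M[Y_{\mathbf y\mathbf y'}]\ \ge\ \frac P{2^N}=:\rho_\flat.
$$

Here $\rho_\flat$ is a flat state and $\operatorname{Tr}X=1+\zeta$. Hence $\rho=X/(1+\zeta)$ is a state with

$$
\operatorname{Tr}[\rho(\mathbb 1-P)]\le\zeta,\qquad\tfrac12\|\rho-\rho_\flat\|_1\le\zeta.
$$

By (C4) and (C1),

$$
C_f(\rho)\ge(1-52N^{-8})\log R\ge N-O(k\,1.1^{-k}N).\tag{C6}
$$

It remains to bound the $\ell_1$-norm. Each of $h,s$ has at most $(\kappa+1)^\Delta$ nonzero Fourier coefficients. Each coefficient has modulus at most $2$, because $\mathbb E|h|\le2$ and $\mathbb Es\le1$. Put $\Xi=1+2(\kappa+1)^\Delta$. Submultiplicativity gives

$$
\|\hat h_{\mathbf y\mathbf y'}\|_1\le\Xi^{2J},\qquad\|\hat s_{\mathbf y\mathbf y'}\|_1\le\Xi^{2J}.
$$

Consequently,

$$
1+C_{\ell_1}(\rho)\le\frac1T\sum_{\mathbf y,\mathbf y'}\|\hat Y_{\mathbf y\mathbf y'}\|_1\le2T\,\Xi^{2J}.
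$$

Using (C1) and $\log\kappa=O(k)$,

$$
C_{\log}(\rho)\le1+\log T+2J\log\Xi=O(k\,0.68^kN).\tag{C7}
$$

### 5. Conclusion

Put $c_0=\log1.1/\log(1.1B^2)$, so that $0<c_0<1/2$ and $1.1^{-k}=O(N^{-c_0})$. The deficit in (C6) and the bound in (C7) are both $O(N^{1-c_0}\log N)$.

Given a large $n$, take $N=n-\lceil\sqrt n\rceil$. Since $\log T=o(\sqrt N)$, the state $\rho$ occupies at most $n$ qubits. Append qubits in the state $|0\rangle$ to obtain $\rho_n$; this changes neither $C_f$ nor $C_{\ell_1}$. Then (6) holds with $c=c_0/2$ for all sufficiently large $n$. $\square$

Finally, we verify the remark at the end of Section III. Equation (C4) gives $C_f(\rho_\flat)=n-o(n)$. The Cauchy–Schwarz inequality gives

$$
1+C_{\ell_1}(\rho_\flat)\le T2^N\sqrt{\operatorname{Tr}\rho_\flat^2}=T2^{N/2}.
$$

Together with Proposition 1, this yields $C_{\log}(\rho_\flat)=n/2+o(n)$.
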